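\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,enumitem,amsmath,amssymb,amsthm}
\usepackage[hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1:}}{\hfill$\square$\par\medskip}
\setlist[enumerate]{wide,labelindent=0pt,itemsep=2pt}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Mult}{\textsc{Mult}}
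\newcommand{\Sub}{\textsc{Sub}}
\newcommand{\Prec}{\textsc{Prec}}
\newcommand{\Shrink}{\textsc{ShrinkSketch}}

\title{Learning with Neural Tangent Kernels in Truly Subquadratic Time,\\ With or Without Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinitely wide ReLU network trained to convergence predicts by unregularized regression with the Neural Tangent Kernel (NTK). Feature maps accelerate kernel regression when the statistical dimension $s_\lambda$ is far below the number $n$ of samples, but without regularization $s_\lambda=n$. We show that NTK regression can be solved without writing down a feature matrix. For every dataset $X$, depth $L\ge2$ and regularizer $\lambda\ge0$, our algorithm reaches relative error $\epsilon$ in time
\[\nnz(X)+\nnz(X)^{1-\gamma}\left(ns_\lambda/\epsilon^2\right)^{\gamma},\]
up to polylogarithmic factors and a polynomial in $L$. Here $\gamma=(\omega-1)/2<0.69$, and $\omega$ is the exponent of matrix multiplication. Thus, at constant accuracy, the infinitely wide network can be trained in time $\Ot(nd+n^{1.69}d^{0.31})$ on any $n$ points of $\RR^d$ with distinct directions, which is truly subquadratic whenever the input size is. No assumption is made on the rank or sparsity of the kernel matrix, and the separation of the points enters only through its logarithm.
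\end{abstract}

\section{Introduction}
The Neural Tangent Kernel~\cite{JGH18} turns the training of an infinitely wide network into linear algebra. Let $\Theta\in\RR^{n\times n}$ be the kernel matrix of the training points and $y$ their labels. Gradient descent on the squared loss converges to the kernel predictor with coefficients $\Theta^{-1}y$~\cite{JGH18,ADH19a}, and a ridge penalty changes these to $(\Theta+\lambda I)^{-1}y$. Forming $\Theta$ already takes $n^2$ operations.

Zandieh~\cite{Zan21} attacked this cost with a feature map that runs in near input sparsity time and preserves each kernel value up to a factor $1\pm\epsilon$. Approximating the regression solution requires more than entrywise accuracy. The number of features needed is then governed by the \emph{statistical dimension}
\[s_\lambda:=\max\left\{1,\ \tr\left(\Theta(\Theta+\lambda I)^{-1}\right)\right\},\]
so the feature matrix has about $ns_\lambda$ entries~\cite{AKK20,WZ22}. For the trained network itself, $\lambda=0$ and $s_\lambda=n$. Even for constant $\lambda$, well-separated data have $s_\lambda$ close to $n$. In these regimes dense features leave the problem quadratic, however quickly each feature is computed. We give a subquadratic algorithm for the whole regression problem.

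\paragraph{Problem Definition.} The input consists of nonzero points $x_1,\dots,x_n\in\RR^d$, stored as the rows of a matrix $X$ with $N:=\nnz(X)$ nonzero entries, together with $y\in\RR^n$ and $\lambda\ge0$. Let $\Theta$ be the matrix of the depth-$L$ ReLU NTK and $\alpha^*:=(\Theta+\lambda I)^{-1}y$. We want a vector $\widetilde\alpha$ with
\begin{equation}\label{eq:goal}
\Pr\left[\|\widetilde\alpha-\alpha^*\|_{\Theta+\lambda I}\le\epsilon\cdot\|\alpha^*\|_{\Theta+\lambda I}\right]\ge1-\delta,
\end{equation}
where $\|v\|_A^2:=v^\top Av$. This is the guarantee that a $(1\pm\epsilon)$ spectral approximation of $\Theta+\lambda I$ provides. For $\lambda=0$ it says that the learned function has relative error $\epsilon$ in the Hilbert space norm of the kernel.

\subsection{Overview of Techniques and Contributions}
Our main result, Theorem~\ref{thm:solve}, achieves \eqref{eq:goal} in expected time
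\[\Ot\left(N+N^{1-\gamma}\left(ns_\lambda/\epsilon^2\right)^\gamma\right),\qquad \gamma=\frac{\omega-1}{2},\]
where $\Ot$ hides polylogarithmic factors and a polynomial in $L$. With schoolbook matrix multiplication this is $\Ot(N+ns_\lambda/\epsilon^2)$, the size of the input plus the size of a feature matrix. With $\omega=2.372$~\cite{VXXZ24} we get $\gamma=0.686$, and the second term becomes a geometric mean of these two sizes. A recent preprint~\cite{Ope26} announces an exponent of at most $9/4$, which would allow any $\gamma>5/8$. Corollary~\ref{cor:ridgeless} treats $\lambda=0$, and Corollary~\ref{cor:predict} treats predictions at test points. The proof has four parts.

First, we bound the inverse of the kernel matrix from above by a graph Laplacian plus a diagonal, which we call $B$. The NTK is not smooth at angle zero, and for this reason it dominates the expected kernel of a random tree of partitions. The inverse of a tree kernel is bounded by a Laplacian, and operator convexity of the inverse carries the bound over to the NTK. The total weighted length of the edges of $B$ is only $\Ot(s_\lambda)$.

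Second, we multiply by a Hadamard product of Gram matrices without forming its features. We pass through the factors while maintaining a summary of rank $r$. The parts discarded by the summary have small total norm, so for them a few random features of the remaining factors suffice. The resulting features are tensor products of two short vectors, and fast matrix multiplication applies them in less time than it takes to list them.

Third, the NTK is close to a polynomial with few monomials, some of enormous degree. A monomial of high degree vanishes except on nearly parallel or nearly antipodal pairs, and on a small cap it has low degree in local coordinates. We localize it with random partitions. Cutting a short edge of $B$ is expensive but proportionally unlikely, so the expected cost does not depend on the degree.

Fourth, we reduce solving to multiplying. After conditioning on a small fraction of the points, $B$ is a preconditioner with polylogarithmic condition number. The conditioning is itself NTK regression on the smaller set, so we recurse.

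The result is asymptotic, and we have not optimized the powers of $L$ or of the logarithms. Unlike the map of~\cite{Zan21}, the algorithm is not data oblivious. It does not cover the convolutional NTK.

\subsection{Related Work}
The closest work is~\cite{Zan21} and its extension~\cite{ZHA21}, which adds a spectral guarantee for one hidden layer using on the order of $n/(\epsilon^2\lambda)$ random features. Oblivious sketches~\cite{AKK20}, leverage score sampling~\cite{WZ22} and Nystr\"om methods~\cite{MM17,RCR17} use at least about $s_\lambda$ features or landmarks. When the matrix is given, a regularized system can be solved to high accuracy in time $\Ot(n^2+s_\lambda^\omega)$~\cite{DMY25}. Near-linear solvers exist for Green's function kernels, with a cost exponential in the dimension~\cite{SSO21}. We know of no earlier subquadratic algorithm for unregularized NTK regression on arbitrary high-dimensional data.

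Even matrix-vector products are difficult in high dimension. For the Gaussian kernel, subquadratic algorithms were given for nonnegative vectors~\cite{BIMW21,SSX25}, and for signed vectors when the matrix entries sum to $O(n)$~\cite{IKSW25}. At high accuracy, several such problems need quadratic time under the Strong Exponential Time Hypothesis~\cite{BIS17,ACSS20}. This is why we allow a polynomial dependence on $1/\epsilon$.

Several of our ingredients have earlier sources. The resemblance of the NTK to the Laplace kernel is due to~\cite{GYK20,CX21,BB21}. Our partitions combine random hyperplanes~\cite{Cha02}, iterated tessellations~\cite{NW05} and padded decompositions~\cite{Bar96}, and the radii in Definition~\ref{def:prec} are a variant of those in~\cite{MP03}. The rank-$r$ summary is Frequent Directions~\cite{Lib13}, run along the factors as in the tensor train decomposition~\cite{Ose11}. Fast matrix multiplication was applied to tensor powers for correlation search in~\cite{Val15,KKK18}. The solver follows the pattern of recursive Laplacian solvers~\cite{ST14} and uses the balancing preconditioner of~\cite{Man93}.

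\section{Preliminaries and Notations}
We write $\otimes$, $\oplus$ and $\odot$ for the tensor product, direct sum and Hadamard product, and $\preceq$ for the positive semidefinite (PSD) order. The angle between $x_i$ and $x_j$ is $\theta_{ij}$, and all diameters are angular. For weights $\mu$ and a set $C$, let $\mu(C):=\sum_{i\in C}\mu_i$. For a random vector $v$, let $\rms{v}_A:=(\EE\|v\|_A^2)^{1/2}$.

We count operations on real numbers, including elementary functions and draws from standard distributions. Fix $\omega\in(2,3]$ such that $r\times r$ matrices can be multiplied in time $O(r^\omega)$. Put $\gamma:=(\omega-1)/2$ and define the concave function
\[\cT(m):=N+N^{1-\gamma}(nm)^\gamma .\]
Until Corollary~\ref{cor:ridgeless}, $\lambda>0$, and $R\ge2$ is a number with $1/R\le\|x_i\|_2^2/\lambda\le R$ for all $i$. Set
\[\ell:=\left\lceil C_0\log\frac{NLR}{\epsilon\delta}\right\rceil,\qquad \eta:=e^{-\ell},\qquad T:=3\ell,\qquad D:=\text{the power of two in }[8\ell,16\ell).\]
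The notation $\Ot$ hides fixed polynomials in $L$ and $\ell$. The constant $C_0$ is so large that $N$, $R$, $1/\epsilon$, $1/\delta$ and each of these finitely many polynomials are at most $\eta^{-1/200}$. We keep $\ell$ unchanged when passing to a subset of the data.

\begin{definition}[Multipliers and solvers]
Let $A$ be positive definite. A \emph{$\zeta$-multiplier} for $A$ maps any vector $a$ to a random $v$ with $\rms{v-Aa}_{A^{-1}}\le\zeta\|a\|_A$. A \emph{$\zeta$-solver} maps any $b$ to a random $z$ with $\rms{z-A^{-1}b}_A\le\zeta\|A^{-1}b\|_A$. Each call uses fresh randomness, so the same bounds hold for random inputs with $\rms{\cdot}$ on the right.
\end{definition}

\begin{definition}[Cluster forms]
A \emph{cluster} is a set $C\subseteq[n]$ with positive weights $b(i)$. Its \emph{variance form} is
\[V_{C,b}(f):=\min_{c\in\RR}\sum_{i\in C}b(i)(f_i-c)^2=\frac1{2b(C)}\sum_{i,j\in C}b(i)b(j)(f_i-f_j)^2 .\]
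A \emph{cluster form} $B$ is a nonnegative diagonal matrix plus a sum of variance forms, with each index in $\Ot(1)$ clusters. Its \emph{weights} $w_{ij}\ge0$ and its \emph{stretch} are defined by
\[f^\top Bf=\sum_iw_{ii}f_i^2+\sum_{i<j}w_{ij}(f_i-f_j)^2,\qquad \st(B):=\sum_iw_{ii}+\sum_{i<j}w_{ij}\theta_{ij}.\]
\end{definition}
By forming weighted sums within clusters, one can apply a principal submatrix $B_{SS}$ to a vector in time $\Ot(|S|)$. In the same way, for any vectors $u_i$, all the sums $\sum_jw_{ij}\|u_i-u_j\|_2^2$ can be computed in time $\Ot(n+\sum_i\nnz(u_i))$.

\subsection{Sketching Background}
We need three tools, which are proved in Appendix~\ref{app:background}. The first is a chain-shaped tensor sketch~\cite{AKK20,RR20}, generated in many pairwise independent copies at once.

\begin{lemma}[Chain sketch]\label{lem:chain}
For all $q,m\ge1$ and every tensor product of at most $q$ Euclidean spaces, there are pairwise independent random linear maps $Q_1,\dots,Q_m$ into $\RR^q$ such that:
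\begin{enumerate}
\item For all tensors $y,z$ and each of the maps $Q$, $\EE\langle Qy,Qz\rangle=\langle y,z\rangle$ and $\EE\langle Qy,Qz\rangle^2\le e^2\|y\|_2^2\|z\|_2^2$.
\item The $m$ images of a product $\bigotimes_cu_c$ can be computed in time $\mathrm{poly}(q)\cdot O(m\log(2m)+\sum_c\nnz(u_c))$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Random partitions]\label{lem:part}
Given at most $2n$ unit vectors with $O(N)$ nonzero entries and $J\le2\ell$, one can sample in expected time $\Ot(N)$ partitions $\cP_0,\dots,\cP_J$ of the vectors, each refining the previous one, with the following properties. Let $\tau=2^j$, which we call the \emph{intensity} of $\cP_j$.
\begin{enumerate}
\item Every cell of $\cP_j$ has diameter at most $D/\tau$.
\item Two points at angle $\theta$ share a cell of $\cP_j$ with probability $e^{-\tau\theta}\pm\eta$.
\item A fixed set of points of diameter $\rho$ is cut by $\cP_j$ with probability at most $D\tau\rho+\eta$.
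\end{enumerate}
\end{lemma}

\begin{lemma}[Matrix Chernoff bound]\label{lem:chernoff}
Let $Y$ be a sum of independent random PSD $n\times n$ matrices, each of norm at most $\sigma$. For every integer $k\ge1$, $\Pr\left[\EE Y\preceq2Y+8k\sigma I\right]\ge1-ne^{-k}$.
\end{lemma}

\section{Fully Connected Neural Tangent Kernel}
This section constructs a fast multiplier for $\Theta+\lambda I$.

\subsection{ReLU-NTK}
\begin{definition}[ReLU-NTK function~\cite{BM19,Zan21}]
For $t\in[-1,1]$, let $\kappa_0(t):=1-\arccos(t)/\pi$ and $\kappa_1(t):=t\kappa_0(t)+\sqrt{1-t^2}/\pi$. Starting from $\Sigma^{(0)}(t)=K^{(0)}_{relu}(t)=t$, put
\[\Sigma^{(h)}:=\kappa_1\circ\Sigma^{(h-1)},\qquad \dot\Sigma^{(h)}:=\kappa_0\circ\Sigma^{(h-1)},\qquad K_{relu}^{(h)}:=K_{relu}^{(h-1)}\cdot\dot\Sigma^{(h)}+\Sigma^{(h)}.\]
With $\varphi:=K_{relu}^{(L)}$, the NTK matrix is $\Theta_{ij}=\|x_i\|_2\|x_j\|_2\,\varphi(\cos\theta_{ij})$.
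\end{definition}

We move the norms into the regularizer. Let $\mu_i:=\|x_i\|_2^2/\lambda$ and $M:=\diag(\mu)$, and define
\[K_{ij}:=\varphi(\cos\theta_{ij}),\qquad A:=K+M^{-1}.\]
Then $\Theta+\lambda I=\diag(\|x_i\|_2)\,A\,\diag(\|x_i\|_2)$, so multipliers and solvers for $A$ give the same for $\Theta+\lambda I$. Also $s_\lambda=\max\{1,\tr(KA^{-1})\}$. When working with $A$ we take the $x_i$ to be unit vectors, and we write $K_p$ for the matrix with entries $\langle x_i,x_j\rangle^p$. The next lemma, proved in Appendix~\ref{app:ntk}, contains everything we use about $\varphi$.

\begin{lemma}[Properties of the ReLU-NTK]\label{lem:ntk}
Let $L\ge2$ and $\varphi(t)=\sum_{p\ge0}c_pt^p$. For some $1\le\Lambda\le L^{O(1)}$:
\begin{enumerate}
\item For all $p\ge0$, $c_p\ge(p+1)^{-3/2}/\Lambda$ and $\sum_{p'\ge p}c_{p'}\le\Lambda(p+1)^{-1/2}$.
\item For all $t\in[-1,1]$, $\varphi(1)-\varphi(t)\le2\Lambda\sqrt{1-t}\le2\Lambda\arccos t$.
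\item For all integers $p\ge0$ and reals $\tau\ge1$, $K_p\odot[e^{-\tau\theta_{ij}}]_{i,j}\preceq125\Lambda\tau(1+p/\tau^2)^{3/2}K$.
\item In time $\Ot(1)$ one can find a set $\mathcal D$ of $\Ot(1)$ integers in $[0,2^{4\ell}]$ and numbers $|\hat c_p|\le3\Lambda/\sqrt{p+1}$ such that $|\varphi(t)-\sum_{p\in\mathcal D}\hat c_pt^p|\le\eta$ on $[-1,1]$.
\end{enumerate}
\end{lemma}

\subsection{NTK Preconditioner}
The error of a multiplier is measured in the norm of $A^{-1}$, which we cannot access. We replace it by an explicit larger norm.

\begin{definition}[NTK Preconditioner]\label{def:prec}
Let $J$ be the least integer with $2^J>\max\{1,\mu([n])\}$.
\begin{enumerate}
\item Draw $\cP_0,\dots,\cP_J$, and write $\cP_j(i)$ for the cell of $i$. Let $j(i)$ be the largest $j$ with $\mu(\cP_j(i))\ge2^j$, or $-1$ if there is none. Set
\[\rho_i:=\min\{1,D2^{-j(i)}\},\qquad b_j(i):=\mu_i\min\{1,2^j\rho_i\}\quad(0\le j\le J+1).\]
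\item For $1\le j\le J+1$ and $h\in[T]$, draw an independent partition $\mathcal C_{j,h}$ of intensity $2^{j-1}/D$. If this intensity is less than $1$, use the partition with a single cell.
\item With $\Gamma_0:=6000\Lambda(J+2)$, define the cluster form $B$ by
\[f^\top Bf:=\Gamma_0\Big(\sum_ib_0(i)f_i^2+\sum_{j=1}^{J+1}\sum_{h=1}^T\sum_{C\in\mathcal C_{j,h}}V_{C,b_j}(f)\Big).\]
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:prec}
The form $B$ is built in expected time $\Ot(N)$ and has the following properties.
\begin{enumerate}
\item $A^{-1}\preceq B$ with probability at least $1-\sqrt\eta$.
\item $\EE\st(B)=\Ot(s_\lambda)$.
\item There is $\Gamma_2=\Ot(1)$ such that, given $B$ and any $\chi\ge\Gamma_2$, one can sample in time $\Ot(n)$ a set $S\subseteq[n]$ of \emph{landmarks} with $\Pr[i\in S]\le\Gamma_2/\chi$ for all $i$, and with probability at least $1-n\eta$,
\[f^\top Bf\le\chi\cdot f^\top A^{-1}f\qquad\text{for all $f$ that vanish on $S$.}\]
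\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:prec}.

\subsection{NTK Multiply}
Our basic primitive multiplies a vector by a Hadamard product of sparse Gram matrices.

\begin{lemma}[\Shrink]\label{lem:shrink}
Let $U_1,\dots,U_q$ be matrices with $O(N)$ nonzero entries each, whose rows $u_{c,i}$ have norm at most $1$. Let $G:=U_1U_1^\top\odot\dots\odot U_qU_q^\top$. For a cluster form $B$ with weights $w_{ij}$, put
\[\xi_{ij}:=\sum_{c=1}^q\|u_{c,i}-u_{c,j}\|_2^2,\qquad \cE:=\sum_iw_{ii}+\sum_{i<j}w_{ij}\xi_{ij}.\]
For every $\Delta>0$ and every vector $a$, a procedure $\Shrink(G,B,\Delta,a)$ returns $v$ such that:
\begin{enumerate}
\item $\EE v=Ga$ and $\EE\|v-Ga\|_B^2\le\Delta\cdot a^\top Ga$.
\item The running time is $\mathrm{poly}(q)\cdot\Ot(\cT(\cE/\Delta))$.
\end{enumerate}
\end{lemma}

\begin{definition}[NTK Multiply Algorithm]\label{def:mult}
The input is a vector $a$, an accuracy $\zeta$, and the form $B$ of Definition~\ref{def:prec}.
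\begin{enumerate}
\item[$\bullet$] Take $\mathcal D$ and $\hat c_p$ from Lemma~\ref{lem:ntk}. Let $P_0:=512\ell D^6$ and $\Delta_p:=\zeta^2\sqrt p/\Gamma_1$, for a large enough $\Gamma_1=\Ot(1)$.
\item Compute $v^{(0)}\gets K_0a$ exactly. For $p\in\mathcal D$ with $1\le p\le P_0$, let $v^{(p)}\gets\Shrink(K_p,B,\Delta_p,a)$.
\item For each $p\in\mathcal D$ with $p>P_0$, work on the $2n$ points $\pm x_i$ with the form $B\oplus B$, as follows.
\begin{enumerate}[label=(\alph*),labelindent=1em,leftmargin=1em]
\item Let $\tau_1$ be the largest power of two not exceeding $\sqrt{p/(2\ell)}$, and let $\tau:=\tau_1/(8D^2)$. Independently draw $T$ \emph{fine} partitions of intensity $\tau_1$ and $T$ \emph{coarse} partitions of intensity $\tau$.
\item For a point $x$, let $h(x)$ be the index of the first coarse partition that does not cut the union of the fine cells of $x$, or $1$ if there is none. Obtain $B^+$ from $B\oplus B$ by adding to the diagonal entry of each $x$ the total weight of the pairs $\{x,x'\}$ with $h(x')\ne h(x)$.
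\item For each $h\in[T]$, choose a sparsest point $c$ in every cell $C$ of the $h$-th coarse partition. For $x\in C$ put
\[o_x:=\langle x,c\rangle,\quad z_x:=x-o_xc,\quad r_x:=\sqrt{\|z_x\|_2^2+1/p},\quad \psi_k(x):=\tbinom pk^{1/2}o_x^{p-k}r_x^k.\]
Let $G_{h,k}$ be the Hadamard product of the Gram matrix of the vectors $\frac12\psi_k(x)e_C$ with $k$ copies of the Gram matrix of the vectors $z_x/r_x$. Here $e_C$ is a standard basis vector indexed by the cell. Compute
\[v_h\gets4\sum_{k=0}^{\min\{p,8P_0\}}\Shrink(G_{h,k},B^+,\Delta_p,a\oplus0).\]
\item Let $v(x)\gets v_{h(x)}(x)$ and $v^{(p)}_i\gets v(x_i)+(-1)^pv(-x_i)$.
\end{enumerate}
\item Return $M^{-1}a+\sum_{p\in\mathcal D}\hat c_pv^{(p)}$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:mult}
For every $L\ge2$ and $\eta^{1/8}\le\zeta\le1$:
\begin{enumerate}
\item If $A^{-1}\preceq B$, then NTK Multiply is a $\zeta$-multiplier for $A$.
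\item Its expected running time, averaged also over $B$, is $\Ot(\cT(s_\lambda/\zeta^2))$.
\end{enumerate}
\end{theorem}
Lemma~\ref{lem:shrink} and Theorem~\ref{thm:mult} are proved in Appendix~\ref{app:mult}.

\section{Neural Tangent Kernel Regression}
We now turn the multiplier into a solver. Below, $\mathsf T_j$ is the Chebyshev polynomial of degree $j$.

\begin{definition}[NTK Solve Algorithm]\label{def:solve}
Let $\nu_i:=\nnz(x_i)+N/n$. Choose $\chi=\Ot(1)$ so that $k:=\lceil3\sqrt\chi\rceil$ satisfies $8kT\Gamma_2\le\chi$, and let $\zeta:=1/(6000k^5)$. Define $g(x)=\sum_{j<k}g_j\mathsf T_j(1-2x)$ by
\[1-xg(x)=\mathsf T_k\Big(\frac{\chi+1-2\chi x}{\chi-1}\Big)\Big/\mathsf T_k\Big(\frac{\chi+1}{\chi-1}\Big).\]
These parameters, including the $\nu_i$, stay fixed throughout the recursion.
\begin{enumerate}
\item[$\bullet$] \emph{Preprocessing.} Build $B$. Sample landmarks until $\nu(S)\le2\Gamma_2\nu([n])/\chi$, and preprocess $S$ recursively if it is nonempty. Let $\Mult$ be NTK Multiply with accuracy $\zeta$. Let $\Sub(b)$ be the output of NTK Solve for the matrix $A_{SS}$ and the vector $b_S$, padded with zeros. If $S$ is empty, $\Sub(b)=0$.
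\item The procedure $\Prec(b)$ is the following.
\begin{enumerate}[label=(\alph*),labelindent=1em,leftmargin=1em]
\item Set $z\gets0$. Repeat $T$ times: $z'\gets\Sub(b)$, \ $z\gets z+z'$, \ $b\gets b-\Mult(z')$.
\item Set $u\gets Bb$. Repeat $T$ times: $u\gets u-\Sub(\Mult(u))$.
\item Return $(z+u)/\chi$.
\end{enumerate}
\item On input $b$, compute $w_0\gets\Prec(b)$, $w_1\gets w_0-2\Prec(\Mult(w_0))$ and
\[w_{j+1}\gets2w_j-4\Prec(\Mult(w_j))-w_{j-1}\qquad(1\le j\le k-2).\]
Return $\sum_{j<k}g_jw_j$.
\end{enumerate}
\end{definition}

This algorithm is a $\frac18$-solver for $A$. Iterative refinement then gives our main theorem.

\begin{theorem}\label{thm:solve}
For every $L\ge2$, $\lambda>0$ and $\epsilon,\delta\in(0,1)$, all nonzero $x_1,\dots,x_n\in\RR^d$ and every $y\in\RR^n$, a randomized algorithm returns $\widetilde\alpha$ such that:
\begin{enumerate}
\item With probability at least $1-\delta$, $\|\widetilde\alpha-\alpha^*\|_{\Theta+\lambda I}\le\epsilon\|\alpha^*\|_{\Theta+\lambda I}$.
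\item The expected running time is $\Ot\big(\nnz(X)+\nnz(X)^{1-\gamma}(ns_\lambda/\epsilon^2)^\gamma\big)$.
\end{enumerate}
The algorithm does not need to know $s_\lambda$.
\end{theorem}

Apart from $s_\lambda\le n$, the bound depends on $\lambda$ only through $\log R$. We can therefore remove the regularizer.

\begin{cor}[No regularization]\label{cor:ridgeless}
Suppose that all pairwise angles are at least a given $\theta_{\min}>0$. Then Theorem~\ref{thm:solve} holds for $\lambda=0$, in expected time
\[\Ot\big(\nnz(X)+\nnz(X)^{1-\gamma}(n/\epsilon)^{2\gamma}\big).\]
In the hidden logarithms, $R$ is replaced by $2+\max_i\|x_i\|_2/(\theta_{\min}\min_i\|x_i\|_2)$.
\end{cor}

Finally, split the points into a training set (block $1$) and a test set (block $2$), and write $\Theta+\lambda I$ in blocks $A_{ab}$. The exact predictions from training labels $y$ are $y^*:=A_{21}A_{11}^{-1}y$. The posterior covariance is $\Omega:=A_{22}-A_{21}A_{11}^{-1}A_{12}$.

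\begin{cor}[Predictions]\label{cor:predict}
Within the time bound of Theorem~\ref{thm:solve} or Corollary~\ref{cor:ridgeless} for the joint dataset, one can compute $\widetilde y$ such that, with probability at least $0.95$,
\[\|\widetilde y-y^*\|_{\Omega^{-1}}^2\le\epsilon^2\cdot y^\top A_{11}^{-1}y .\]
If the points are unit vectors and are split by independent fair coins, then with probability at least $0.9$,
\[\frac1n\|\widetilde y-y^*\|_2^2\le O\big(\epsilon^2(L+\lambda)\log n\big)\cdot\frac{y^\top A_{11}^{-1}y}{n}.\]
\end{cor}
For $\lambda=0$ the last factor is the complexity measure that appears in NTK generalization bounds~\cite{ADH19b}. The theorem and both corollaries are proved in Appendix~\ref{app:solve}.

\appendix
\section{Sketching Background: Proofs}\label{app:background}

\begin{proofof}{Lemma~\ref{lem:chain}}
Let $S_c$ be independent matrices with $q$ rows and independent entries $\pm1/\sqrt q$. A single map $Q$ sends $\bigotimes_cu_c$ to the last term of the sequence $z_0=e_1\in\RR^q$, $z_c=S_c(z_{c-1}\otimes u_c)$. It is a composition of at most $q$ maps $S_c\otimes I$, so $\EE Q^\top Q=I$. For a vector $y$ we have $\EE\|S_cy\|_2^4\le(1+2/q)\|y\|_2^4$. By Minkowski's inequality over the slices of a tensor, the same holds for $S_c\otimes I$. Hence $\EE\|Qy\|_2^4\le e^2\|y\|_2^4$, and Cauchy--Schwarz gives item 1.

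Index the copies by distinct $\iota\in\mathbb F_2^k$, with $k=\lceil\log_2m\rceil$. For each entry of each $S_c$, draw an independent sign $\sigma$ and a uniform label $\beta\in\mathbb F_2^k$. In copy $\iota$ this entry is $\sigma(-1)^{\langle\beta,\iota\rangle}/\sqrt q$. Any two copies are then independent and have the correct distribution. Each entry of the $q\times q$ matrix $z\mapsto S_c(z\otimes u_c)$, as a function of $\iota$, is the Walsh--Hadamard transform of a vector built in time $O(2^k+\nnz(u_c))$. This gives item 2.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:part}}
We first describe an ideal process. Start with a single cell. In phase $j$, independently for each current cell, draw a Poisson number of standard Gaussian vectors $g$ and split the cell by the signs of $\langle g,x\rangle$. The Poisson mean is $\pi$ for $j=0$ and $\pi2^{j-1}$ afterwards. One vector separates two points at angle $\theta$ with probability $\theta/\pi$. So they survive through phase $j$ with probability exactly $e^{-2^j\theta}$.

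The algorithm makes two changes. First, after phase $j$ it picks a center $c$ in each cell and checks that all points of the cell are within angle $D2^{-j-1}$ of $c$. If a check fails, $\cP_j$ and all later partitions consist of singletons. This ensures item 1. Second, in phase $j\ge1$ it draws only the vectors with $|\langle g,c\rangle|\le D^{3/2}2^{-j}$. Their number is Poisson with mean $O(D^{3/2})$. Each is generated on the union of the supports of the cell, by replacing its component along $c$ with a truncated Gaussian. So every phase takes expected time $\Ot(N)$.

In the ideal process, a pair at angle above $D2^{-j-1}$ survives phase $j$ with probability at most $e^{-D/2}$. An omitted vector can split a cell only if $|\langle g,x-c\rangle|>\sqrt D\|x-c\|_2$ for some $x$ in it, and each such event has probability at most $2e^{-D/2}$. The two processes therefore differ with probability $O(n^22^Je^{-D/2})\le\eta/2$. This proves item 2.

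For item 3, fix a point $x$ of the set. In expectation, $\pi\tau$ vectors are applied to the cells of $x$. One of them can cut the set only if $|\langle g,x\rangle|\le\sqrt D\rho$, or $|\langle g,x'-x\rangle|>\sqrt D\rho$ for another point $x'$ of the set. So the probability of a cut is at most $\pi\tau(\sqrt D\rho+4ne^{-D/2})+\eta/2\le D\tau\rho+\eta$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:chernoff}}
By~\cite{Tro12}, a sum of independent PSD matrices of norm at most $1/(8k)$ whose mean is $I$ dominates $I/2$ with probability at least $1-ne^{-k}$. Add $8k$ deterministic summands $\sigma I$ to $Y$, conjugate by $(\EE Y+8k\sigma I)^{-1/2}$, and apply this bound.
\end{proofof}

\section{ReLU-NTK: Main Properties}\label{app:ntk}
We begin with an interpolation fact. Call a finite subset of an interval $I$ a \emph{grid} if every point of $I$ lies within $|I|/(4\ell^2)$ of it.

\begin{lemma}\label{lem:grid}
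Let $\mathcal G$ be a grid in $I$ and $x\in I$. There are weights with $\sum_{y\in\mathcal G}|w_y|\le2$ such that $|f(x)-\sum_yw_yf(y)|\le2\cdot3^{-\ell}\sup|f|$ for every $f$ analytic on the open disc of diameter $3|I|$ concentric with $I$. The supremum is over this disc.
\end{lemma}
\begin{proof}
A polynomial $P$ of degree at most $\ell$ satisfies Markov's inequality $\max_I|P'|\le2\ell^2\max_I|P|/|I|$. Hence $\max_I|P|\le2\max_{\mathcal G}|P|$. By duality there are weights of total size at most $2$ that reproduce $P(x)$ for all such $P$. By Cauchy's estimates, $f$ is within $\frac123^{-\ell}\sup|f|$ of its degree-$\ell$ Taylor polynomial on $I$.
\end{proof}

\begin{proofof}{Lemma~\ref{lem:ntk}}
{\bf Item 1.} We have $\kappa_0(t)=\frac12+\frac1\pi\sum_{i\ge0}\binom{2i}i4^{-i}\frac{t^{2i+1}}{2i+1}$ and $\kappa_1'=\kappa_0$, with $\kappa_0(1)=\kappa_1(1)=1$. So all functions in the recursion have nonnegative Taylor coefficients, and $K_{relu}^{(h)}(1)=h+1$.

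Since $\kappa_1(t)\ge t$, we have $\Sigma^{(h)}(t)\ge t$ and $1-\dot\Sigma^{(h)}(t)\le\arccos(t)/\pi\le\sqrt{(1-t)/2}$. For $t\in[0,1]$, layer $h$ therefore increases $K_{relu}^{(h)}(1)-K_{relu}^{(h)}(t)$ by at most $(h+1)\sqrt{1-t}$. Thus $\sum_pc_p(1-t^p)\le(L+1)^2\sqrt{1-t}$. Taking $t=p/(p+1)$ for $p\ge1$ gives $\sum_{p'\ge p}c_{p'}\le2(L+1)^2(p+1)^{-1/2}$, and this also holds for $p=0$.

For the lower bound, the even coefficients of $K_{relu}^{(1)}=t\kappa_0+\kappa_1$ are at least a constant times $(p+1)^{-3/2}$. The constant and linear coefficients of $\dot\Sigma^{(2)}$ are positive, so the same is true of all coefficients of $K_{relu}^{(2)}$. Each later layer multiplies this lower bound by $\dot\Sigma^{(h)}(0)$. Let $u_h:=1-\Sigma^{(h)}(0)$. Integrating $\kappa_0(1-v)\le1-\sqrt{2v}/\pi$ gives $u_{h+1}\le u_h-0.3u_h^{3/2}$, so $u_h^{-1/2}\ge1+0.15h$. Then $\dot\Sigma^{(h+1)}(0)\ge1-\sqrt{u_h/2}\ge e^{-\sqrt{2u_h}}$, and the product over $h<L$ is at least $L^{-O(1)}$.

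{\bf Item 2.} For $t<0$, use $|\varphi|\le\Lambda$. For $0\le t<1$, item 1 gives
\[\varphi(1)-\varphi(t)=(1-t)\sum_{j\ge0}t^j\sum_{p>j}c_p\le2\Lambda(1-t)\sum_{j\ge0}\binom{2j}j4^{-j}t^j=2\Lambda\sqrt{1-t}.\]

{\bf Item 3.} The function $f(t)=e^{\tau\arcsin t}=\sum_kf_kt^k$ solves $(1-t^2)f''-tf'=\tau^2f$. Hence $f_0=1$, $f_1=\tau$ and $(k+1)(k+2)f_{k+2}=(k^2+\tau^2)f_k$. For $k\ge1$ let $\Pi_k:=\prod_{i\ge0}(1+\tau^2/(k+2i)^2)$. Because $k(k+2)\le(k+1)^2$, the quantity $k^{3/2}f_k\Pi_k$ does not increase when $k$ is replaced by $k+2$. At $k=1,2$ it equals $\tau\cosh(\pi\tau/2)$ and $\frac{2^{3/2}}\pi\tau\sinh(\pi\tau/2)$, both at most $\tau e^{\pi\tau/2}$. The first $2k$ factors give $\Pi_k\ge(1+\tau^2/(25k))^2$. So the $k$-th coefficient of $e^{-\tau\arccos t}$ satisfies
\[e^{-\pi\tau/2}f_k\le125\tau(k+\tau^2)^{-3/2}\le125\tau(1+p/\tau^2)^{3/2}(p+k+1)^{-3/2}.\]
This also holds for $k=0$. Now compare with $c_{p+k}$, and use that every $K_{p+k}$ is PSD.

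{\bf Item 4.} Let $P_1$ be the least power of two above $16\ell^2$, and put all $p<P_1$ in $\mathcal D$. For each power of two $P\in[P_1,2^{4\ell})$, add two grids for $[P,2P]$, each of size $O(\ell^2)$, consisting of even and of odd integers below $2P$. For $0<|t|\le1$ the function $p\mapsto|t|^p$ is bounded by $1$ on the right half-plane. By Lemma~\ref{lem:grid}, each $t^p$ with $P\le p<2P$ is within $2\cdot3^{-\ell}$ of a fixed combination of the grid monomials of its parity, with total weight at most $2$. Sum against $c_p$ and drop the terms with $p\ge2^{4\ell}$. By item 1 this gives coefficients of the required size, with error at most $\eta/16$.

To compute such coefficients, take grids in the intervals $\pm[1-2^{-j},1-2^{-j-1}]$ for $0\le j<4\ell$. Solve the linear program that imposes the bounds on $\hat c_p$ and requires error at most $\eta/8$ on these grids. It is feasible with slack and has size $\Ot(1)$, and $O(\ell)$ bits of precision suffice. The error function of any solution is analytic and $\Ot(1)$ on the unit disc. By Lemma~\ref{lem:grid} it is at most $\eta/2$ for $|t|\le t_0:=1-2^{-4\ell}$. On each of the two remaining intervals it varies by at most $\sum_p(c_p+|\hat c_p|)(1-t_0^p)=\Ot(\sqrt{1-t_0})\le\eta/2$. Here we used item 2 and $1-t_0^p\le\sqrt{p(1-t_0)}$.
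\end{proofof}

\section{NTK Preconditioner: Claims and Invariants}\label{app:prec}
We record what the construction guarantees. The clusters of $\mathcal C_{j,h}$ have diameter at most $2D^22^{-j}$. Since $j(i)<J$, we have $\rho_i\ge2^{-J}\ge\eta$ and $b_{J+1}=\mu$. For $j=j(i)+1$ we have $\mu_i\le\mu(\cP_j(i))<2^j$, and so
\begin{equation}\label{eq:rho}
\mu_i\rho_i\le2D,\qquad \mu_i\rho_i\le4D\sum_{j=0}^J\frac{\mu_i}{\mu(\cP_j(i))+2^j}.
\end{equation}
Let $H_j$ be the $0/1$ matrix that records which pairs share a cell in a partition of intensity $2^j$. By Lemmas~\ref{lem:part} and~\ref{lem:ntk},
\begin{equation}\label{eq:H}
2^{-j}\,\EE H_j\preceq125\Lambda K+n\eta I\preceq125\Lambda K+M^{-1}.
\end{equation}

\begin{lemma}[Bound on the inverse]\label{lem:inverse}
Suppose that for each $1\le j\le J+1$, every pair at angle at most $D2^{1-j}$ shares a cluster of some $\mathcal C_{j,h}$. Then $A^{-1}\preceq B$.
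\end{lemma}
\begin{proof}
Fix $B$. For the analysis only, draw new nested partitions $\cP'_0,\dots,\cP'_J$, with matrices $H_j$, and let
\[Y:=\sum_{j=0}^J(2^{-j}H_j+M^{-1})+M^{-1}.\]
By \eqref{eq:H}, $\EE Y\preceq125\Lambda(J+2)A$. The inverse is operator convex, so $A^{-1}\preceq125\Lambda(J+2)\,\EE[Y^{-1}]$.

Define weights $\beta_j(i):=\mu_i/(1+2^{-j}\mu(\cP'_j(i)))$ for $j\le J$, and $\beta_{J+1}:=\mu$. They are nondecreasing in $j$. Write $\|g\|_\beta^2:=\sum_i\beta(i)g_i^2$. If $g$ is constant on the cells of $\cP'_j$, then $(2^{-j}H_j+M^{-1})(\beta_j\odot g)=g$, and hence $g^\top(2^{-j}H_j+M^{-1})^{-1}g=\|g\|_{\beta_j}^2$.

Given $f$, let $m_j$ be the vector that equals the $\beta_{j+1}$-weighted mean of $f$ on each cell of $\cP_j'$, and let $m_{-1}=0$. For positive definite $Y_j$ and $f=\sum_jg_j$, Cauchy--Schwarz gives $f^\top(\sum_jY_j)^{-1}f\le\sum_jg_j^\top Y_j^{-1}g_j$. Therefore
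\[f^\top Y^{-1}f\le\sum_{j=0}^J\|m_j-m_{j-1}\|_{\beta_j}^2+\|f-m_J\|_\mu^2\le4\sum_{j=0}^{J+1}\|f-m_{j-1}\|_{\beta_j}^2 .\]
The term $j=0$ of the last sum is $\|f\|_{\beta_0}^2$. For $j\ge1$ the term is $\sum_{C\in\cP'_{j-1}}V_{C,\beta_j}(f)$. Let $e_j(i)$ be the sum over $h$ of the squared difference between $f_i$ and the $b_j$-weighted mean of $f$ on the cluster of $i$ in $\mathcal C_{j,h}$. Two points $i,i'$ in one cell of $\cP'_{j-1}$ share such a cluster, so $(f_i-f_{i'})^2\le2e_j(i)+2e_j(i')$. Hence the term $j$ is at most $2\sum_i\beta_j(i)e_j(i)$.

We claim that $\EE\beta_j(i)\le6b_j(i)$. This is clear if $2^j\rho_i\ge1$. Otherwise $\rho_i<1$, and the cell $C:=\cP_{j(i)}(i)$ has diameter at most $\rho_i$ and mass at least $1/\rho_i$. The partition $\cP_j'$ separates a given point of $C$ from $i$ with probability at most $2^j\rho_i+\eta\le2^{j+1}\rho_i$. By Markov's inequality, $\mu(\cP'_j(i))<\mu(C)/2$ with probability at most $2^{j+2}\rho_i$. In that case $\beta_j(i)\le\mu_i$, and in the other case $\beta_j(i)\le2^{j+1}\rho_i\mu_i$. The claim follows.

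Since $\sum_ib_j(i)e_j(i)=\sum_h\sum_{C\in\mathcal C_{j,h}}V_{C,b_j}(f)$, we conclude that $\EE[Y^{-1}]\preceq48B/\Gamma_0$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:prec}}
The running time follows from Lemma~\ref{lem:part}.

{\bf Item 1.} A pair at angle at most $D2^{1-j}$ shares a cluster of $\mathcal C_{j,h}$ with probability at least $1/3$. So the hypothesis of Lemma~\ref{lem:inverse} fails with probability at most $n^2(J+1)(2/3)^T\le\sqrt\eta$.

{\bf Item 2.} The pair weights of $V_{C,b}$ sum to at most $b(C)/2$. With the diameter bound and $b_j(i)\le2^j\mu_i\rho_i$, this gives $\st(B)=\Ot(\sum_i\mu_i\rho_i)$. The function $s(Y):=\tr(Y(Y+M^{-1})^{-1})$ on PSD matrices is concave and increasing, with $s(0)=0$ and $s(Y+cI)\le s(Y)+c\tr M$. Computing cell by cell and using \eqref{eq:H},
\[\EE\sum_i\frac{\mu_i}{\mu(\cP_j(i))+2^j}=\EE\,s(2^{-j}H_j)\le s(125\Lambda K+n\eta I)\le125\Lambda s_\lambda+1 .\]
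Now apply \eqref{eq:rho}.

{\bf Item 3.} We write $B$ as the expectation of a sum of small terms. Consider a cluster $C\in\mathcal C_{j,h}$ with weights $b=b_j$. By \eqref{eq:rho}, each weight is at most $W:=2D2^j$. If $b(C)\ge W$, split $C$ greedily into \emph{bundles} of weight between $W$ and $3W$. Otherwise $C$ is a single bundle. Each bundle $U$ independently chooses a partner bundle $U'$ of $C$ with probability $b(U')/b(C)$, and receives the term $F$ defined by
\[f^\top Ff:=\frac1{2b(U')}\sum_{i\in U,\,i'\in U'}b(i)b(i')(f_i-f_{i'})^2 .\]
The expectations of these terms add up to $V_{C,b}$. By item 2 of Lemma~\ref{lem:ntk}, $\tr(FK)\le\frac12b(U)\cdot4\Lambda\cdot2D^22^{-j}\le24\Lambda D^3$. Since $b(U)\le3b(U')$ and $b\le\mu$, we also have $F\preceq4M$. Thus $\|A^{1/2}FA^{1/2}\|\le\sigma:=28\Lambda D^3$. Each diagonal term $F=b_0(i)e_ie_i^\top$ obeys the same bound, because $b_0(i)A_{ii}\le2D\Lambda+1$.

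Keep each term independently with probability $p:=8\ell\Gamma_0\sigma/\chi$. Let $\widetilde B$ be $\Gamma_0/p$ times the sum of the kept terms, and let $S$ consist of all indices occurring in them. Then $\EE\widetilde B=B$. Lemma~\ref{lem:chernoff}, applied to $A^{1/2}\widetilde BA^{1/2}$, gives $B\preceq2\widetilde B+\chi A^{-1}$ with probability at least $1-n\eta$. If $f$ vanishes on $S$, then $f^\top\widetilde Bf=0$.

In one cluster, an index enters $S$ through its own bundle with probability $p$, and as part of a partner with probability at most $3p$. So $\Pr[i\in S]\le(1+4T(J+1))p\le\Gamma_2/\chi$ for a suitable $\Gamma_2=\Ot(1)$. The same $\Gamma_2$ serves for every subset of the data.
\end{proofof}

\section{NTK Multiply: Claims and Invariants}\label{app:mult}

\begin{proofof}{Lemma~\ref{lem:shrink}}
Let $m:=\cE/\Delta$ and $r:=\max\{1,\lceil\sqrt{nm/N}\rceil\}$. Then $Nr^{\omega-1}=O(\cT(m))$. If $r>n$, compute $Ga$ exactly in time $O(qnN)$. So assume $r\le n$. Put
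\[B':=B+\diag\Big(\sum_jw_{ij}\xi_{ij}\Big)_{i}.\]
Let $G_{\le c}$ and $G_{>c}$ be the Hadamard products of the first $c$ and the last $q-c$ Gram matrices. Each is the Gram matrix of tensors of norm at most $1$, in which the tensors of $i$ and $j$ are at squared distance at most $q\xi_{ij}$. In particular $\tr(B'G_{\le c})\le3q\cE$.

{\bf Shrinking.} Suppose $Y$ has $2r$ columns. Diagonalize $Y^\top B'Y=O\diag(\sigma_1,\dots,\sigma_{2r})O^\top$ with the $\sigma_k$ in decreasing order, and let $\sigma:=\sigma_{r+1}$. Put $h_k:=\sigma/\sigma_k$ if $\sigma_k>\sigma$, and $h_k:=1$ otherwise. Let $W:=YO\diag(\sqrt{h_k})$, and let $Z$ consist of the first $r$ columns of $YO\diag(\sqrt{1-h_k})$; its other columns vanish. Writing $\sigma_W:=\sigma$,
\begin{equation}\label{eq:shrink}
YY^\top=ZZ^\top+WW^\top,\qquad \|W^\top B'W\|\le\sigma_W\le\tr(W^\top B'W)/r .
\end{equation}
The \emph{support} of a matrix is its set of nonzero rows. The supports of $Z$ and $W$ lie in that of $Y$.

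{\bf Decomposition.} Let $Z_0$ be the all-ones column, padded with zero columns to width $r$. Given $Z_{c-1}$, write
\[Z_{c-1}Z_{c-1}^\top\odot U_cU_c^\top=\sum_lY_lY_l^\top,\qquad Y_l:=\diag(U_ce_l)Z_{c-1}.\]
If $U_ce_l$ has at least $r$ nonzero entries, make $Y_l$ a \emph{leaf}. Pack the other nonzero columns into batches with between $r$ and $2r$ nonzero entries in total, except for a possibly smaller last batch. The sum of $Y_lY_l^\top$ over a batch is PSD and has support of size at most $2r$. Factor it into two leaves of width $r$. This gives $O(N/r)$ leaves, whose supports have total size $O(N)$.

Merge the leaves along a balanced binary tree. At each internal node, concatenate the two children, shrink, pass $Z$ upward and put $W$ in a list $\mathcal W_c$. Let $Z_c$ be the matrix at the root. Then $Z_{c-1}Z_{c-1}^\top\odot U_cU_c^\top=Z_cZ_c^\top+\sum_{W\in\mathcal W_c}WW^\top$. By induction and the Schur product theorem, this matrix is $\preceq G_{\le c}$. Telescoping and using \eqref{eq:shrink},
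\begin{equation}\label{eq:decomp}
G=Z_qZ_q^\top+\sum_{c=1}^q\sum_{W\in\mathcal W_c}WW^\top\odot G_{>c},\qquad \sum_{W\in\mathcal W_c}\sigma_W\le\frac{3q\cE}r .
\end{equation}

{\bf Estimator.} We apply $Z_qZ_q^\top$ exactly and treat the values of $c$ independently. Let $\Delta':=\Delta/(15q)$, and divide $\mathcal W_c$ into \emph{groups}. A matrix with $\sigma_W\ge\Delta'$ forms its own group. Pack the others so that the sum of $\sigma_W$ over each group is at most $2\Delta'$, and is at least $\Delta'$ for all but one group. A group with sum $\sigma$ receives $\max\{1,\lceil\sigma/\Delta'\rceil\}$ maps of its own from one family given by Lemma~\ref{lem:chain}. By \eqref{eq:decomp}, the family has $O(1+q^2m/r)$ maps.

Write $G_{>c}=\Phi\Phi^\top$, where row $i$ of $\Phi$ is $\Phi_i=\bigotimes_{c'>c}u_{c',i}$. For a group, let $P:=\sum WW^\top$. We estimate $(P\odot G_{>c})a$ by the average, over the maps $Q$ of the group, of the unbiased estimator
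\[\hat v:=(P\odot\Phi Q^\top Q\Phi^\top)a .\]

{\bf Variance.} Let $F:=P\diag(a)\Phi$, with rows $F_i$. Then $\hat v_i=\langle Q\Phi_i,QF_i\rangle$ and
\[\hat v_i-\hat v_j=\langle Q(\Phi_i-\Phi_j),QF_i\rangle+\langle Q\Phi_j,Q(F_i-F_j)\rangle .\]
By Lemma~\ref{lem:chain},
\[\EE\|\hat v\|_B^2\le e^2\sum_iw_{ii}\|F_i\|_2^2+2e^2\sum_{i<j}w_{ij}\big(q\xi_{ij}\|F_i\|_2^2+\|F_i-F_j\|_2^2\big)\le15q\tr(F^\top B'F).\]
By \eqref{eq:shrink} and the triangle inequality, $\|B'^{1/2}PB'^{1/2}\|\le\sigma$. Hence $PB'P\preceq\sigma P$ and
\[\tr(F^\top B'F)\le\sigma\tr\big(\Phi^\top\diag(a)P\diag(a)\Phi\big)=\sigma\cdot a^\top(P\odot G_{>c})a .\]
Variances of pairwise independent vectors add. So the group contributes variance at most $\Delta\cdot a^\top(P\odot G_{>c})a$. By \eqref{eq:decomp}, the total over all groups and all $c$ is at most $\Delta\cdot a^\top Ga$.

{\bf Runtime.} Fix $c$ and omit factors $\mathrm{poly}(q)$. For a column with $n'<r$ nonzero entries, $Y_lY_l^\top$ costs $O(n'r^{\omega-1})$. A batch is factored exactly in time $O(r^\omega)$, by finding a column basis~\cite{IMH82} and applying block Cholesky elimination to it. Let $n_W$ be the size of the union of the leaf supports below the node that produced $W$. That node costs $\Ot((n_W+r)r^{\omega-1})$, and $\sum_W(n_W+r)=\Ot(N)$ because the tree is balanced.\footnote{An approximate diagonalization suffices. In time $\Ot(r^\omega)$ one obtains an orthogonal $O$ and $\sigma_k\ge0$ with backward error at most $\eta':=\Delta'/N$~\cite{BGKS20,Sob25}. The identity in \eqref{eq:shrink} remains exact. With $\sigma_W:=\sigma+\eta'$, the first inequality also holds, and the second holds up to $3\eta'$. This adds only $O(1)$ maps to the family.} By Lemma~\ref{lem:chain}, all the vectors $Q\Phi_i$ cost $\Ot(N+nm/r)=\Ot(Nr)$.

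For a matrix $W$ whose group has $m_W$ maps, let row $i$ of $\Psi$ be the concatenation of the corresponding vectors $Q\Phi_i$. Entry $i$ of $(WW^\top\odot\Psi\Psi^\top)a$ is the inner product of row $i$ of $\Psi$ with row $i$ of $W(W^\top\diag(a)\Psi)$. Only rows in the support of $W$ are needed. Cutting the two products into $r\times r$ blocks, the cost is $O((n_W+r)r^{\omega-1}(1+m_W/r))$. We have $m_W\le2+\sigma_W/\Delta'$ and $n_W+r\le2n$. By \eqref{eq:decomp}, the sum over $W$ is $\Ot(Nr^{\omega-1}+nmr^{\omega-3})=\Ot(Nr^{\omega-1})$.
\end{proofof}

Next we analyze a single monomial. Throughout, $\|A^{-1}\|\le R$ and the total weight of $B$ is $\Ot(nR)$.

\begin{lemma}[Invariants of NTK Multiply]\label{lem:mono}
Fix $B$, and let $p\ge1$ belong to $\mathcal D$.
\begin{enumerate}
\item If $A^{-1}\preceq B$, then $\rms{v^{(p)}-K_pa}_{A^{-1}}^2\le\big(\Ot(\Delta_p\sqrt p)+\sqrt\eta\big)\|a\|_A^2$.
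\item The algorithm makes $\Ot(1)$ calls to \Shrink{} for this $p$. Each has $\Ot(1)$ factors and satisfies $\EE\,\cE=\Ot(\sqrt p\,\st(B)+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $p\le P_0$, both items follow from Lemma~\ref{lem:shrink}, since $K_p\preceq\Lambda(p+1)^{3/2}K$ and $\cE\le2p\st(B)$. Let $p>P_0$. Then $D\le\tau\le\tau_1\le\sqrt p$ and $pD^2/\tau^2\le P_0$. In particular, coarse cells have diameter at most $1$, and $p\|z_x\|_2^2\le P_0$.

{\bf Local expansion.} For $x,x'$ in one coarse cell, the binomial theorem gives
\[\langle x,x'\rangle^p=\big(o_xo_{x'}+\langle z_x,z_{x'}\rangle\big)^p=\sum_{k=0}^p\psi_k(x)\psi_k(x')\langle z_x/r_x,z_{x'}/r_{x'}\rangle^k .\]
Thus $4\sum_{k\le p}G_{h,k}=H_h\odot K_p$, where $H_h$ is the $0/1$ matrix of the $h$-th coarse partition and $K_p$ is taken on the $2n$ points. Term $k$ is at most $(eP_0/k)^k$ in absolute value, so the terms with $k>8P_0$ sum to at most $\eta$.

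The vectors $n_x:=(o_x,r_x)$ have squared norm $1+1/p$, and $\|n_x-n_{x'}\|_2\le\|x-x'\|_2$. Since $\sum_k\psi_k(x)\psi_k(x')=\langle n_x,n_{x'}\rangle^p$, we get
\[\psi_k(x)^2\le e,\qquad (\psi_k(x)-\psi_k(x'))^2\le2(1+1/p)^p-2\langle n_x,n_{x'}\rangle^p\le ep\|x-x'\|_2^2 .\]
The map $z\mapsto z/\sqrt{\|z\|_2^2+1/p}$ is $\sqrt p$-Lipschitz. So each factor of $G_{h,k}$ has rows of norm at most $1$, which are $\sqrt p$-Lipschitz in $x$ within a cell. Also $\nnz(z_x)\le2\nnz(x)$ by the choice of center. Hence Lemma~\ref{lem:shrink} applies.

{\bf Bias.} Let $\theta_0:=\sqrt{2\ell/p}\le1/\tau_1$. Two points at angle at most $\theta_0$ share a cell of a given fine partition with probability at least $1/3$. The union of the fine cells of a point has diameter at most $2D/\tau_1$, so a given coarse partition cuts it with probability at most $1/4+\eta$. Therefore, except with probability $O(n^2\eta)$, the cell of every $x$ in coarse partition $h(x)$ contains all points within angle $\theta_0$ of $x$.

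Write $t_+:=\max\{t,0\}$. On this event, points $x'$ outside that cell have $\langle x,x'\rangle_+^p\le e^{-p\theta_0^2/2}=\eta$, and points inside it have $\langle x,x'\rangle>0$. Given all the partitions, the mean of $v^{(p)}$ is $K'a$ for some matrix $K'$. Since $t^p=t_+^p+(-1)^p(-t)_+^p$, the entries of $K'-K_p$ are $O(\eta)$ on this event, and they are $O(1)$ always. Hence
\[\EE\|(K'-K_p)a\|_{A^{-1}}^2\le O(n^4R^2\eta)\|a\|_A^2\le\sqrt\eta\,\|a\|_A^2 .\]

{\bf Variance.} Let $I_h$ be the coordinate projection onto $\{x:h(x)=h\}$. Comparing pair by pair shows that $I_h(B\oplus B)I_h\preceq B^+$. Given the partitions, the calls to \Shrink{} are independent and unbiased. So the conditional variance of $v=\sum_hI_hv_h$ in the norm of $B\oplus B$ is at most
\[16\Delta_p\sum_{h,k}(a\oplus0)^\top G_{h,k}(a\oplus0)\le4\Delta_p\sum_h(a\oplus0)^\top(H_h\odot K_p)(a\oplus0).\]
By Lemma~\ref{lem:part} and item 3 of Lemma~\ref{lem:ntk}, each summand on the right has expectation at most
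\[125\Lambda\tau(1+p/\tau^2)^{3/2}a^\top Ka+n\eta\|a\|_2^2=\Ot(\sqrt p)\|a\|_A^2 .\]
Passing from $v$ to $v^{(p)}$ at most doubles the variance. Since $A^{-1}\preceq B$, item 1 follows.

{\bf Expected cost.} Consider a pair at angle $\theta$. If it shares all its fine cells, then $h(x)=h(x')$. So its weight is added to the diagonal of $B^+$ with probability at most $T(\sqrt p\,\theta+\eta)$. In a call with $q$ factors, the pair has $\xi\le q\min\{4,p\theta^2\}\le2q\sqrt p\,\theta$ if it shares its coarse cell. Otherwise, which has probability at most $\sqrt p\,\theta+\eta$, it has $\xi\le4q$. Summing against the weights of $B\oplus B$ gives item 2.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:mult}}
The entries of $K-\sum_p\hat c_pK_p$ are at most $\eta$, which contributes relative error at most $nR\eta$. By Lemma~\ref{lem:mono} and $|\hat c_p|\le3\Lambda/\sqrt{p+1}$, the remaining relative error is at most
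\[\sum_{p\in\mathcal D,\,p\ge1}|\hat c_p|\Big(\Ot\big(\zeta\sqrt{p/\Gamma_1}\big)+\eta^{1/4}\Big)=\Ot\big(\zeta/\sqrt{\Gamma_1}+\eta^{1/4}\big).\]
The hidden factor does not depend on $\Gamma_1$. So the total is at most $\zeta$ for a suitable $\Gamma_1=\Ot(1)$.

{\bf Runtime.} The work outside \Shrink{} takes expected time $\Ot(N)$. By Lemma~\ref{lem:mono} and Theorem~\ref{thm:prec}, every call has $\EE[\cE/\Delta_p]=\Ot(s_\lambda/\zeta^2)$. The bound follows from Lemma~\ref{lem:shrink} and the concavity of $\cT$.
\end{proofof}

\section{NTK Solve: Claims and Invariants}\label{app:solve}
Preprocessing produces a chain $[n]=S_0\supset S_1\supset\cdots$ of length $O(\ell)$. Each attempt to sample landmarks is accepted with probability at least $1/2$, so resampling at most doubles the failure probability in item 3 of Theorem~\ref{thm:prec}. Call the preprocessing \emph{good} if the inequalities in items 1 and 3 of that theorem hold at every level. This has probability $1-O(\ell\sqrt\eta)$. Vector norms without a subscript in this section are $A$-norms.

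\begin{lemma}[Invariants of NTK Solve]\label{lem:solve}
If the preprocessing is good, then NTK Solve is a $\frac18$-solver for $A$.
\end{lemma}
\begin{proof}
We use induction along the chain. Let $\Pi$ be the $A$-orthogonal projection onto the vectors supported on $S$, and $\Pi^\perp:=I-\Pi$. The inductive hypothesis says that $\Sub(Aa)$ is supported on $S$ and $\rms{\Sub(Aa)-\Pi a}\le\frac18\|\Pi a\|$. This is trivial when $S$ is empty. The operator
\[H:=(\Pi+\Pi^\perp BA\Pi^\perp)/\chi\]
is self-adjoint for the $A$-inner product. If $\Pi a=0$, then $f:=Aa$ vanishes on $S$, and $\chi\cdot a^\top AHa=f^\top Bf$ lies between $\|a\|^2$ and $\chi\|a\|^2$. So the spectrum of $H$ lies in $[1/\chi,1]$. We first show that
\begin{equation}\label{eq:precerr}
\rms{\Prec(Aa)-Ha}\le8\zeta\|a\| .
\end{equation}
Normalize $\|a\|=1$. We use $\zeta\le1/9$, $4^{-T}\le\eta^4$, and the fact that $BA$ has operator norm at most $1/\eta$.

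{\bf First loop.} Write the residual after $j$ rounds as $Aa_j$, with $a_0=a$. Then $a_{j+1}=a_j-z'_j-e_j$, where $\rms{z'_j-\Pi a_j}\le\frac18\rms{\Pi a_j}$ and the multiplication error satisfies $\rms{e_j}\le\frac98\zeta\rms{\Pi a_j}$. Hence $\rms{\Pi a_{j+1}}\le\frac14\rms{\Pi a_j}$, and $e:=\sum_je_j$ has $\rms e\le\frac32\zeta$. Projecting the identity $a_T=a-z-e$ gives
\[\rms{z-\Pi a}\le2\zeta,\qquad \Pi^\perp a_T=\Pi^\perp(a-e),\qquad \rms{\Pi a_T}\le\eta^4 .\]
The second loop starts from $u_0=BAa_T$. It follows that
\[\rms{u_0}\le2/\eta,\qquad \rms{\Pi^\perp u_0-\chi H\Pi^\perp a}\le\tfrac32\chi\zeta+\eta^3\le2\chi\zeta,\qquad \rms{\Pi^\perp u_0}\le2\chi .\]

{\bf Second loop.} The updates are supported on $S$, so $\Pi^\perp u_j=\Pi^\perp u_0$. Moreover,
\[\rms{\Pi u_{j+1}}\le\tfrac18\rms{\Pi u_j}+\tfrac98\zeta\rms{u_j}\le\tfrac14\rms{\Pi u_j}+\tfrac94\chi\zeta .\]
Thus $\rms{\Pi u_T}\le2\eta^3+3\chi\zeta\le4\chi\zeta$. Adding the three errors and dividing by $\chi$ proves \eqref{eq:precerr}. Consequently $\rms{\Prec(\Mult(w))-Hw}\le10\zeta\|w\|$ for every $w$.

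{\bf Chebyshev recurrence.} By the choice of $k$, $|1-xg(x)|$ is at most $1/16$ on $[1/\chi,1]$ and at most $1$ on $[0,1]$. Markov's inequality gives $|g|\le2k^2$ on $[0,1]$, so $|g_j|\le4k^2$. Let $b=Aa$ with $\|a\|=1$, and put $\bar w_j:=\mathsf T_j(I-2H)Ha$, which has norm at most $1$.

An error introduced at one step of the recurrence reaches a later step multiplied by a Chebyshev polynomial of the second kind in $I-2H$, whose norm is at most $k$. If $\rms{w_i}\le2$ for all $i<j$, each step introduces an error of at most $80\zeta$. Then $\rms{w_j-\bar w_j}\le8\zeta+80k^2\zeta\le88k^2\zeta\le1$, and by induction this holds for all $j<k$. So the output is within $352k^5\zeta\le1/16$ of $g(H)Ha$, which is within $1/16$ of $a$.
\end{proof}

\begin{lemma}[Runtime of NTK Solve]\label{lem:time}
Preprocessing and one call to NTK Solve take expected time $\Ot(\cT(s_\lambda))$.
\end{lemma}
\begin{proof}
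A subset $S$ has at most $\nu(S)$ nonzero entries and at most $\nu(S)n/N$ points. By eigenvalue interlacing, its statistical dimension is at most $s_\lambda$. Since $1/\zeta=\Ot(1)$, Theorem~\ref{thm:mult} shows that one multiplication on $S$ takes expected time $\Ot(\nu(S)\cT(s_\lambda)/N)$. A call at level $i$ makes $O(kT)$ multiplications and $2kT$ calls at level $i+1$. Also
\[2kT\cdot\nu(S_{i+1})\le\frac{4kT\Gamma_2}{\chi}\,\nu(S_i)\le\frac{\nu(S_i)}2 .\]
So the bounds on the total work at successive levels decrease geometrically, starting from $\nu(S_0)=2N$. Preprocessing takes expected time $\Ot(\sum_i\nu(S_i))=\Ot(N)$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:solve}}
It suffices to solve $A\alpha=b$, and we may assume that the preprocessing is good. Let $\epsilon':=\epsilon/20$. Start from $\alpha_0=0$. Obtain $\alpha_{j+1}$ by adding to $\alpha_j$ the output of NTK Solve on $b-v_j$, where $v_j$ is the output of an $\epsilon'/4$-multiplier on $\alpha_j$. By Lemma~\ref{lem:solve}, the relative errors $\varepsilon_j:=\rms{\alpha_j-A^{-1}b}/\|A^{-1}b\|$ satisfy
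\[\varepsilon_{j+1}\le\tfrac18\varepsilon_j+\tfrac9{32}\epsilon'(1+\varepsilon_j)\le\tfrac12\varepsilon_j+\tfrac9{32}\epsilon' .\]
After $T$ rounds we have an $\epsilon'$-solver.

To reduce the failure probability, run it $O(\ell)$ times. With probability $1-\eta$, at least two thirds of the outputs have relative error at most $4\epsilon'$. For the difference $u$ of two outputs, take the median of $O(\ell)$ values $u^\top v$, where $v$ comes from a $\frac18$-multiplier applied to $u$. With probability $1-\eta$, all these medians lie in $(1\pm\frac12)\|u\|^2$. Return the output whose median estimated distance to the outputs is smallest. It is within relative distance $16\epsilon'$ of an accurate output, so its relative error is at most $\epsilon$.

{\bf Runtime.} By Theorem~\ref{thm:mult} and Lemma~\ref{lem:time}, the expected time is $\Ot(\cT(s_\lambda/\epsilon^2))$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:ridgeless}}
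Let $\tau:=\max\{1,\log(2n)/\theta_{\min}\}$. By diagonal dominance, $[e^{-\tau\theta_{ij}}]_{i,j}\succeq I/2$. Item 3 of Lemma~\ref{lem:ntk} then gives $K\succeq I/(250\Lambda\tau)$. For $\lambda:=\epsilon\min_i\|x_i\|_2^2/(250\Lambda\tau)$ we have $\Theta\preceq\Theta+\lambda I\preceq(1+\epsilon)\Theta$. So a solution or product with relative error $\epsilon$ for $\Theta+\lambda I$ has relative error $O(\epsilon)$ for $\Theta$. Apply Theorem~\ref{thm:solve} with $s_\lambda\le n$, and rescale $\epsilon$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:predict}}
Here $A=\Theta+\lambda I$ on the joint dataset. With $E:=A_{21}A_{11}^{-1}$, block elimination gives
\begin{equation}\label{eq:block}
\|e_1\oplus e_2\|_{A^{-1}}^2=\|e_1\|_{A_{11}^{-1}}^2+\|e_2-Ee_1\|_{\Omega^{-1}}^2 .
\end{equation}
Let $\epsilon':=\epsilon/50$ and $y_0:=y$. In round $j$, apply an $\epsilon'$-solver for $A_{11}$ to $y_j$, pad the result with zeros, and apply an $\epsilon'$-multiplier for $A$ to get $v_1\oplus v_2$. Set $y_{j+1}:=y_j-v_1$, and add $v_2$ to $\widetilde y$, which starts at zero.

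The error $e^{(j)}:=(v_1-y_j)\oplus(v_2-Ey_j)$ satisfies $\rms{e^{(j)}}_{A^{-1}}\le3\epsilon'\rms{y_j}_{A_{11}^{-1}}$. By \eqref{eq:block}, the residuals $y_j$ shrink by a factor $3\epsilon'$ in each round. After $T$ rounds,
\[\widetilde y-y^*=\sum_{j<T}\big(e_2^{(j)}-Ee_1^{(j)}\big)-Ey_T .\]
By \eqref{eq:block} again, the sum has norm $\rms{\cdot}_{\Omega^{-1}}$ at most $4\epsilon'\|y\|_{A_{11}^{-1}}$. The last term contributes at most $\rms{y_T\oplus0}_{A^{-1}}\le\epsilon'\|y\|_{A_{11}^{-1}}$, because the condition number of $A$ is at most $1/\eta$. Markov's inequality proves the first claim.

For the second claim, let $a_i$ be the columns of $A^{1/2}$, so $\|a_i\|_2^2=L+1+\lambda$. Apply Lemma~\ref{lem:chernoff} to the sum $Y$ of $a_ia_i^\top$ over the training points. With probability at least $0.99$, $\sum_ia_ia_i^\top\preceq4Y+O((L+\lambda)\log n)I$. The matrix $\Omega$ is the Gram matrix of the test columns after projection onto the kernel of $Y$. Hence $\|\Omega\|=O((L+\lambda)\log n)$, and the second claim follows from the first.
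\end{proofof}

\end{document}
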